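# Why Does ICI Find the Clean Instances? One Identity for Three Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance Credibility Inference (ICI) detects wrong pseudo-labels as the non-zero incidental parameters of an $\ell_1$-penalized regression. Wang, Zhang, Yao and Fu showed that it succeeds under three conditions, using the subgradient optimality system of the Lasso. This paper proves their theorem by expanding one square. Up to a constant, the objective is a sum of three non-negative terms, one for each condition. Uniqueness, the absence of false positives and exact sign recovery can all be read off this sum, with the original constants and probability. One auxiliary clause of the printed theorem, an $\ell_\infty$ bound asserted without the large error condition, is false, as a five-instance example shows. We prove that bound under the large error condition, and a corrected bound without it.

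## 1 Introduction

A classifier trained on a few labeled examples makes mistakes on unlabeled data, and retraining on those mistakes can hurt it. ICI [1] regresses the pseudo-labels on the features, gives each instance its own sparse correction, and distrusts the instances whose correction is non-zero.

The main theorem of [1] says when this works. Under a *restricted eigenvalue* condition (C1) and an *irrepresentability* condition (C2), no correct instance is flagged. Under a further *large error* condition (C3), exactly the wrong instances are flagged.

The usual proofs of such statements work with the optimality system. They introduce an unknown subgradient, split the system into blocks, solve one block and substitute into the other. We work with the value of the objective instead, and write it as

$$L=\text{constant}+L_1+L_2+L_3 .$$

C1 makes $L_1$ strictly convex on the vectors supported in the true support. C2 makes $L_2$ vanish on those vectors and nowhere else. C3 makes $L_3$ vanish at an explicit point where $L_1$ and $L_2$ are already zero.

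**Contributions.**

(i) We derive all the recovery guarantees of ICI from this one identity. The proof uses no subdifferential calculus, block elimination, dual feasibility check or uniqueness lemma, and it quotes no result about the Lasso.

(ii) We show that the $\ell_\infty$ bound in the first part of [1, Theorem 1] can fail without C3, and we prove a valid replacement.

## 2 Related work

### 2.1 Model selection consistency

Sign consistency of the Lasso under irrepresentability was studied by Zhao and Yu [2] and Wainwright [3]. The proof in [1] follows the primal-dual witness method of [3]. That method solves a restricted problem, extends its subgradient to the other coordinates, and verifies strict dual feasibility. A separate lemma then passes from the constructed minimizer to all minimizers.

Van de Geer and Bühlmann [4, Lemmas 6.1 and 6.2] avoid the construction. Working first without noise, they eliminate one block from the optimality system of an arbitrary minimizer. They exclude false negatives through an oracle inequality, with a different threshold.

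Our proof needs neither the construction nor the elimination. Its probabilistic step is the standard union bound, as in [1], [3].

### 2.2 Sparse approximation

The closest work is that of Tropp and Fuchs, from whom we borrow two ideas.

The first is to map a competitor to the true support by the pseudo-inverse, which shrinks its $\ell_1$ norm. Tropp [5] uses this for noiseless basis pursuit. As we recall it, his dissertation [6] also applies this comparison to the penalized problem, and we claim no novelty for it. On its own, the comparison locates the support but does not give the signs. The journal treatment [7] characterizes the restricted minimizer by a subgradient and then perturbs it, a step later repaired in a corrigendum.

The second idea is the closed-form candidate $\gamma^\circ$ below, which Fuchs [8] verifies through the optimality conditions.

What we add is the observation that expanding the objective around Fuchs's candidate produces Tropp's map. One identity then settles both the support and the signs, and the optimality conditions need not be verified.

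### 2.3 Incidental parameters

Xu *et al.* [9] prove a predecessor of the ICI theorem for outliers in ranking. The recovery statements of [1] reappear for noisy labels in [10], [11], without the $\ell_\infty$ clause. Our counterexample to that clause therefore does not affect them.

## 3 Methodology

### 3.1 Problem formulation

For $n$ instances and $c$ classes, the model of [1] is

$$Y=X\beta^*+\gamma^*+\varepsilon ,$$

where the features $X\in\mathbb R^{n\times d}$ and the parameters $\beta^*\in\mathbb R^{d\times c}$, $\gamma^*\in\mathbb R^{n\times c}$ are fixed. We stack columns and regard $\gamma^*$ and $\varepsilon$ as vectors in $\mathbb R^N$, $N=cn$. The noise entries are independent, centered and sub-Gaussian with parameter $\sigma>0$:

$$\mathbb E\,e^{t\varepsilon_i}\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).$$

Let the rows of $A$ be an orthonormal basis of the orthogonal complement of the column space of $I_c\otimes X$. This is the matrix $\tilde U$ of [1], and the proof uses only $AA^\top=I$. With $y=A\,\mathrm{vec}(Y)=A(\gamma^*+\varepsilon)$, the ICI estimator $\hat\gamma$ minimizes

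$$L(\gamma)=\tfrac12\|y-A\gamma\|_2^2+\lambda\|\gamma\|_1. \tag{1}$$

Let $S$ and $\hat S$ be the supports of $\gamma^*$ and $\hat\gamma$. Let $O$ and $\hat O$ be the sets of instances that have an entry in $S$ and in $\hat S$, respectively. Write $A_j$ for column $j$ of $A$ and $A_S$ for the columns indexed by $S$, and put

$$G=A_S^\top A_S,\qquad s=\operatorname{sign}(\gamma_S^*),\qquad \mu=\max_{j\notin S}\|A_j\|_2^2 .$$

As is implicit in [1], the sets $S$ and $S^c$ are non-empty and $\mu>0$. We identify $\mathbb R^S$ with the vectors of $\mathbb R^N$ that vanish off $S$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

### 3.2 Decomposition of the objective

Suppose that $G$ is invertible. Let $P=A_SG^{-1}A_S^\top$ be the orthogonal projection onto the range of $A_S$, and let

$$T=G^{-1}A_S^\top A:\ \mathbb R^N\to\mathbb R^S .$$

Then $T$ is the identity on $\mathbb R^S$, and $AT\gamma=PA\gamma$ for every $\gamma$. Define

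$$w=T\varepsilon,\qquad z=A^\top(I-P)A\varepsilon,\qquad \gamma^\circ=\gamma^*+w-\lambda G^{-1}s .$$

Note that $z_S=0$ and $\gamma^\circ\in\mathbb R^S$. Since $y-A\gamma^\circ=(I-P)A\varepsilon+\lambda A_SG^{-1}s$, expanding the square around $\gamma^\circ$ gives

$$\begin{aligned}
\tfrac12\|y-A\gamma\|_2^2&=K+\tfrac12\|A(\gamma-\gamma^\circ)\|_2^2-(y-A\gamma^\circ)^\top A\gamma\\
&=K+\tfrac12\|A(\gamma-\gamma^\circ)\|_2^2-z^\top\gamma-\lambda s^\top T\gamma ,
\end{aligned}$$

where $K=\frac12\|y\|_2^2-\frac12\|A\gamma^\circ\|_2^2$ does not depend on $\gamma$. Adding the penalty, we obtain

$$L(\gamma)=K+\underbrace{\tfrac12\|A(\gamma-\gamma^\circ)\|_2^2}_{L_1(\gamma)}
+\underbrace{\lambda\|\gamma\|_1-\lambda\|T\gamma\|_1-z^\top\gamma}_{L_2(\gamma)}
+\underbrace{\lambda\|T\gamma\|_1-\lambda s^\top T\gamma}_{L_3(\gamma)} . \tag{2}$$

## 4 Identifiability of ICI

The three conditions of [1] are the following.

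(C1: Restricted eigenvalue) $\quad\lambda_{\min}(G)=C_{\min}>0$.

(C2: Irrepresentability) $\quad\|A_{S^c}^\top A_SG^{-1}\|_\infty\le1-\eta$ for some $\eta\in(0,1]$.

(C3: Large error) $\quad\min_{i\in S}|\gamma_i^*|>h$, where

$$h=\frac{\lambda\eta}{\sqrt{C_{\min}\mu}}+\lambda\|G^{-1}s\|_\infty .$$

We also use the sign-free quantity

$$\bar h=\frac{\lambda\eta}{\sqrt{C_{\min}\mu}}+\lambda\|G^{-1}\|_\infty .$$

**Theorem 1** (Identifiability of ICI). *Assume C1 and C2, and let $\lambda\ge\frac{2\sigma\sqrt\mu}{\eta}\sqrt{\log cn}$. With probability greater than*

$$1-2cn\exp\Big(-\frac{\lambda^2\eta^2}{2\sigma^2\mu}\Big)\ \ge\ 1-\frac2{cn},$$

*the objective (1) has exactly one minimizer $\hat\gamma$, and:*

1. *$\hat S\subseteq S$, $\hat O\subseteq O$, and $\|\hat\gamma_S-\gamma_S^*\|_\infty\le\bar h$.*
2. *If C3 also holds, then $\operatorname{sign}(\hat\gamma)=\operatorname{sign}(\gamma^*)$, $\hat S=S$, $\hat O=O$, and $\|\hat\gamma_S-\gamma_S^*\|_\infty\le h$.*

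*Remark.* The conditions, the range of $\lambda$, the probability and the recovery conclusions are those of [1, Theorem 1]. In particular, C3 uses $h$ and not the larger $\bar h$. The one change is that part 1 is printed in [1] with $h$ in place of $\bar h$, and Section 5 refutes that version. The bound $\bar h$ has the form used in [3].

We follow the proof in [1] on two conventions. First, $\sigma^2$ is the sub-Gaussian variance parameter, as its use of Hoeffding's inequality requires. Second, the loss carries the factor $\frac12$. This factor is missing from the display to which the printed theorem refers, but it is present in the definition of ICI and is used in the stationarity equation of the proof. Section 5 shows that it is needed.

The Appendix deduces Theorem 1 from (2).

## 5 Counterexamples

**The bound $h$ can fail without C3.** Take $n=5$, $d=1$, $c=2$ and

$$X=x=(2,\ 0.9,\ 1,\ 1,\ 1)^\top,\qquad\beta^*=(1,0),\qquad\varepsilon=0,\qquad\lambda=0.55 .$$

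Let every row of $Y$ be $(1,0)$. Then $S=\{1,2\}$, $\gamma_S^*=(-1,\ 0.1)^\top$, and $A^\top A=I_2\otimes(I-xx^\top/7.81)$. Hence

$$C_{\min}=\frac3{7.81},\qquad\mu=\frac7{7.81},\qquad G^{-1}=I+\frac{x_Sx_S^\top}3,\qquad G^{-1}s=\Big(-\frac{26}{15},\ 0.67\Big)^\top .$$

The non-zero rows of $A_{S^c}^\top A_SG^{-1}$ all equal $-x_S^\top/3$, so C2 holds exactly when $\eta\le1/30$. For every such $\eta$,

$$h\le\lambda\Big(\frac{7.81}{30\sqrt{21}}+\frac{26}{15}\Big)<1.8\,\lambda=0.99 .$$

Zero noise is sub-Gaussian for every $\sigma>0$, so the hypothesis on $\lambda$ holds once $\sigma$ is small.

On the other hand, $\|A^\top y\|_\infty=3.99/7.81<\lambda$, and

$$L(\gamma)-L(0)\ge(\lambda-\|A^\top y\|_\infty)\|\gamma\|_1 .$$

Thus $\hat\gamma=0$ and $\|\hat\gamma_S-\gamma_S^*\|_\infty=1>h$.

The cause is that the proof in [1] expresses the error as $w-\lambda G^{-1}\hat v_S$ for a subgradient $\hat v_S$. When the signs are not recovered, $\hat v_S$ need not equal $s$.

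**The factor $\frac12$ is needed.** Take $n=4$, $c=d=1$, $X=(0,1,1,1)^\top$, $\beta^*=\frac12$ and $\gamma^*=(1,0,0,0)^\top$. Let $Y_1=1$, and let $Y_2,Y_3,Y_4$ be independent fair bits. Then $\sigma=\frac12$, $C_{\min}=\eta=1$ and $\mu=\frac23$. So $\lambda=1$ is admissible, and the theorem promises $\hat S\subseteq S$ with probability greater than $\frac12$.

Now drop the factor $\frac12$, which amounts to halving $\lambda$. For $j\ge2$ we have $A_j^\top A_1=0$, so by (4) below, $\hat S\subseteq S$ would force $|A_j^\top y|\le\frac12$. But $A_j^\top y=Y_j-\frac13(Y_2+Y_3+Y_4)$, which has modulus $\frac23$ for some $j\ge2$ unless the three bits agree. The probability of $\hat S\subseteq S$ is then at most $\frac14$.

## 6 Conclusion

The identifiability of ICI follows from the identity (2) and one union bound. All the recovery guarantees of [1] hold with their original constants. The accompanying $\ell_\infty$ bound holds as printed under the large error condition, and with $\|G^{-1}\|_\infty$ in place of $\|G^{-1}s\|_\infty$ in general.

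## Appendix: Proof of Theorem 1

**Proposition 2.** *Assume C1, C2 and*

$$\|z\|_\infty<\lambda\eta,\qquad\|w\|_\infty<\frac{\lambda\eta}{\sqrt{C_{\min}\mu}} . \tag{3}$$

*Then $L$ has a unique minimizer $\hat\gamma$, it lies in $\mathbb R^S$, and $\|\hat\gamma-\gamma^*\|_\infty\le\bar h$. If C3 also holds, then $\operatorname{sign}(\hat\gamma)=\operatorname{sign}(\gamma^*)$ and $\|\hat\gamma-\gamma^*\|_\infty\le h$.*

*Proof.* C2 says that the columns of $T$ indexed by $S^c$ have $\ell_1$ norm at most $1-\eta$. Hence $\|T\gamma\|_1\le\|\gamma_S\|_1+(1-\eta)\|\gamma_{S^c}\|_1$, and since $z_S=0$,

$$L_2(\gamma)\ge(\lambda\eta-\|z\|_\infty)\,\|\gamma_{S^c}\|_1 .$$

So $L_2$ is positive off $\mathbb R^S$. On $\mathbb R^S$ it is zero by its definition. Clearly $L_1\ge0$ and $L_3\ge0$.

*Support and uniqueness.* Let $\gamma\notin\mathbb R^S$, and replace $\gamma$ by $T\gamma$ in (2). The term $L_1$ does not increase, because $A(T\gamma-\gamma^\circ)=PA(\gamma-\gamma^\circ)$. The term $L_2$ drops to zero, and $L_3$ is unchanged. So every minimizer lies in $\mathbb R^S$. A minimizer exists because $L$ is continuous and $L\ge\lambda\|\cdot\|_1$. It is unique because C1 makes $L$ strictly convex on $\mathbb R^S$.

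*Signs.* By (3), $\|\gamma^\circ-\gamma^*\|_\infty\le h$. Under C3, $\gamma^\circ$ therefore has the signs of $\gamma^*$. All three non-negative terms of (2) then vanish at $\gamma^\circ$, so $\hat\gamma=\gamma^\circ$.

*The bound $\bar h$.* Put $g=A^\top(y-A\hat\gamma)$. For each coordinate vector $e_i$ and each real $t$,

$$0\le L(\hat\gamma+te_i)-L(\hat\gamma)\le-tg_i+\tfrac12t^2\|A_i\|_2^2+\lambda|t| .$$

Taking $t$ small with the sign of $g_i$ gives

$$\|A^\top(y-A\hat\gamma)\|_\infty\le\lambda . \tag{4}$$

Since $\hat\gamma\in\mathbb R^S$, we have $g_S=G(\gamma_S^*+w-\hat\gamma_S)$. Hence $\|\hat\gamma-\gamma^*\|_\infty=\|w-G^{-1}g_S\|_\infty\le\bar h$. ∎

**Lemma 3.** *Under C1, the bounds (3) hold with probability greater than $1-2Ne^{-\tau^2/(2\sigma^2)}$, where $\tau=\lambda\eta/\sqrt\mu$.*

*Proof.* The bounds (3) say that the $N$ variables $\sqrt{C_{\min}}\,w_i$ $(i\in S)$ and $z_j/\sqrt\mu$ $(j\notin S)$ all have modulus less than $\tau$. Each has the form $\xi=a^\top\varepsilon$ with $a$ fixed and $\|a\|_2\le1$. Indeed, $AA^\top=I$ gives

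$$(TT^\top)_{ii}=(G^{-1})_{ii}\le1/C_{\min},\qquad\|A^\top(I-P)A_j\|_2^2\le\|A_j\|_2^2\le\mu .$$

By independence, $\mathbb E\,e^{t\xi}\le e^{\sigma^2t^2/2}$. With $t=\tau/\sigma^2$,

$$\mathbb P(\xi\ge\tau)<\mathbb E\,e^{t(\xi-\tau)}\le e^{-\tau^2/(2\sigma^2)} .$$

The first inequality is strict because the centered variable $\xi$ is not almost surely equal to $\tau$. The same bound holds for $-\xi$. Summing over these $2N$ events proves the lemma. ∎

*Proof of Theorem 1.* Apply Proposition 2 on the event of Lemma 3. The hypothesis on $\lambda$ reads $\tau^2\ge4\sigma^2\log N$, so $2Ne^{-\tau^2/(2\sigma^2)}\le2/N$. Finally, $O$ and $\hat O$ are the images of $S$ and $\hat S$ under the map that sends an entry to its instance, so inclusion and equality carry over. ∎
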